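# THRESHOLDS FOR INCONSISTENT BAYES ESTIMATES IN THE DISCRETE CASE

Claude

*Autonomous unpublished manuscript*

Freedman and Diaconis showed by example that a tail-free prior for a distribution on the positive integers can become inconsistent when a point mass is mixed in. For the prior with uniform cuts, this can happen if and only if the sampling distribution has infinite mean. An explicit series decides whether the posterior can converge almost surely to a wrong point mass. For a Dirichlet prior with full support, the distributions at which a point mass can destroy consistency are also determined, and a question of Freedman and Diaconis on almost sure convergence is answered. At any sampling distribution with infinite support, a countable mixture of Dirichlet priors can be led to any prescribed limit.

**1. Introduction.** Freedman and Diaconis (1983), cited below as FD, found a sampling distribution at which a consistent prior is ruined by the addition of one atom. The object of this paper is to find all such distributions, for the priors they considered, and to describe what the posterior does there. Notation and earlier work come first.

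Let $\Lambda$ be the set of probabilities on the positive integers, with the weak topology. The observations $X_1,X_2,\dots$ are independent with common distribution $\theta\in\Lambda$. The symbols $P$, $E$ and "a.s." always refer to this sampling law. For $\lambda\in\Lambda$ and a prior $\mu$, put
$$L_n(\lambda)=\prod_{j=1}^n\lambda(X_j),\qquad L_n(\mu)=\int L_n(\lambda)\,\mu(d\lambda).$$
The posterior is $\mu^{(n)}(d\lambda)=L_n(\lambda)\mu(d\lambda)/L_n(\mu)$, and $(\theta,\mu)$ is *consistent* if $\mu^{(n)}\to\delta_\theta$ weakly a.s. Relative entropy is $K(\theta,\phi)=\sum_i\theta(i)\log[\theta(i)/\phi(i)]$.

Throughout, $\nu$ is a prior with *full support*: it charges every nonempty open set. Its mean is $\bar\nu=\int\lambda\,\nu(d\lambda)$. Call $\nu$ *stable at* $\theta$ if $(\theta,(1-\varepsilon)\nu+\varepsilon\eta)$ is consistent for every prior $\eta$ and every $\varepsilon\in(0,1)$. The case of most interest is
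$$\mu=(1-\varepsilon)\nu+\varepsilon\delta_\phi,\qquad 0<\varepsilon<1,\quad \phi\ne\theta, \tag{1}$$
where $\phi$ is called the *foil*.

The *cuts* of $\lambda$ are the ratios $\lambda(i)/[\lambda(i)+\lambda(i+1)+\cdots]$. A prior is *tail-free* if it makes them independent. One example is the Dirichlet prior $D(\alpha)$. Here $\alpha$ is a measure of finite mass $\|\alpha\|$, always assumed to charge every positive integer, and the prior mean is $\bar\alpha=\alpha/\|\alpha\|$.

Freedman (1963) proved that Dirichlet priors, and the tail-free prior with uniform cuts, are consistent at every $\theta$. He also constructed priors whose posteriors converge to a wrong point, and later showed that inconsistency is generic in the sense of category (Freedman, 1965). By the theorem of Schwartz (1965), $\nu$ is stable at $\theta$ if it charges every relative entropy neighborhood of $\theta$. Barron (1986, 1988) isolated what that argument needs, namely that $L_n(\nu)/L_n(\theta)$ not be exponentially small.

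FD took uniform cuts and $\theta(i)=1/i(\log i)^2$ for $i\ge10$, a distribution of infinite entropy. For a nearby foil, they showed that the posterior under (1) converges to $\delta_\phi$ a.s. They gave related examples for countable mixtures and for Dirichlet priors. For $\alpha(i)=1/i^2$ they obtained convergence only in probability, and left the almost sure statement open. Linero (2026) has recently treated continuous data, under a Dirichlet prior with random total mass.

To state the main result, let $T_i=\theta(i)+\theta(i+1)+\cdots$. For $c>0$, let $m(n,c)$ be the least $m$ such that
$$\sum_{i=1}^m\log(1+nT_i)>cn .$$
Put $t_n(c)=T_{m(n,c)}$, with $t_n(c)=0$ if there is no such $m$. Define
$$r(\theta)=\sup\Big\{c>0:\ \sum_{n=1}^\infty\frac1n\,e^{-nt_n(c)}<\infty\Big\}. \tag{2}$$
Here and below, $\sup\emptyset=0$ and $\inf\emptyset=\infty$.

**PROPOSITION 1.** *Let $\nu$ be tail-free with uniform cuts, let $\theta\in\Lambda$, and let $\mu$ be as in* (1).

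(a) *If $\theta$ has finite mean, then $\nu$ is stable at $\theta$.*

(b) *If $\theta$ has infinite mean, then $(\theta,\mu)$ is inconsistent for every foil with $K(\theta,\phi)<\infty$.*

(c) *Suppose $\theta$ has infinite mean. If $K(\theta,\phi)<r(\theta)$, then $\mu^{(n)}\to\delta_\phi$ a.s. If $r(\theta)<K(\theta,\phi)<\infty$, then a.s. both $\delta_\theta$ and $\delta_\phi$ are limit points of $\mu^{(n)}$.*

(d) *There is a foil for which $\mu^{(n)}\to\delta_\phi$ a.s. if and only if $r(\theta)>0$.*

*Parts* (a) *and* (b) *hold more generally when the cuts are independent with any common distribution whose support is $[0,1]$.*

Part (a) is in the spirit of Schwartz's theorem; the main content is in the other three parts. As an illustration, take uniform cuts, $\theta(i)$ proportional to $i^{-s}$, and any foil with $K(\theta,\phi)<\infty$. The posterior converges to the truth for $s>2$, oscillates forever for $s=2$, and converges to the foil for $1<s<2$. So infinite entropy is not what causes the failure. The second transition can be located precisely: for $0\le a\le\infty$,
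$$i\,T_i\,\frac{\log\log\log i}{\log\log i}\to a\qquad\text{implies}\qquad r(\theta)=a. \tag{3}$$

No other choice of $\nu$ avoids the difficulty.

**PROPOSITION 2.** *Let $\nu$ be any prior with full support, and let $\mu$ be as in* (1).

(a) *If $K(\theta,\bar\nu)=\infty$, then $(\theta,\mu)$ is inconsistent for every foil with $K(\theta,\phi)<\infty$.*

(b) *For a dense set of $\theta$, every foil with $K(\theta,\phi)<\infty$ makes $\mu^{(n)}\to\delta_\phi$ a.s.*

This is a relative of the nonexistence of universal codes on infinite alphabets; see Kieffer (1978) and Györfi, Páli and van der Meulen (1994).

With countable mixtures, long tails are not needed at all. The next result adds to Freedman's (1963) counterexamples the requirement that the prior be a mixture of Dirichlet priors, with weights fixed in advance.

**PROPOSITION 3.** *Suppose $\theta$ has infinite support. Let $\phi\in\Lambda$ be arbitrary, and let $w_1,w_2,\dots$ be positive with sum $1$. There are Dirichlet priors $\mu_j$ such that $\eta=\sum_jw_j\mu_j$ satisfies $\eta^{(n)}\to\delta_\phi$ a.s. If instead $\theta$ has finite support, every prior with full support is stable at $\theta$.*

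Section 5 treats a single Dirichlet prior. It is shown that $D(\alpha)$ is stable at $\theta$ if and only if $K(\theta,\bar\alpha)<\infty$ and $tP\{-\log\theta(X_1)\ge t\}\to0$ as $t\to\infty$. The question of FD is answered there, in the affirmative.

**2. Some estimates.** Everything depends on the growth of
$$W_n=\log[L_n(\theta)/L_n(\nu)].$$
For a finite set $J$ of indices, let $W(J)$ be the same statistic computed from $X_j$, $j\in J$, with $W(\emptyset)=0$. The first lemma says that adding data cannot lower $W$ by much.

**LEMMA 1.** *If $J\subset J'$ and $t>0$, then*
$$P\{W(J')<W(J)-t\}\le e^{-t}. \tag{4}$$

**PROOF.** The variable $\exp\{W(J)-W(J')\}$ is a ratio. Its numerator is the $\nu$-predictive probability of the observations indexed by $J'\setminus J$, given those indexed by $J$. Its denominator is their probability under $\theta$. So its conditional expectation given $X_j$, $j\in J$, is at most $1$. Apply Markov's inequality. □

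This property alone gives series tests for the upper and lower limits of $W_n/n$. The first series has the form used by Spitzer (1956) for the strong law. The second is handled by a last-visit argument, of the kind used for rates of escape of random walks (Dvoretzky and Erdős, 1951).

**LEMMA 2.** *For each finite interval $J$ of indices, let $Z(J)$ be a real function of $(X_j)_{j\in J}$, the function depending only on the length of $J$. Suppose $Z(\emptyset)=0$, and that $Z$ satisfies* (4) *for intervals. Write $Z_n=Z(\{1,\dots,n\})$. Then a.s.*
$$\limsup\frac{Z_n}n=\inf\Big\{c>0:\sum_n\frac{P\{Z_n>cn\}}n<\infty\Big\},$$
$$\liminf\frac{Z_n}n=\sup\Big\{c>0:\sum_n\frac{P\{Z_n\le cn\}}n<\infty\Big\}.$$

**PROOF.** Let $G_n$ be the event that
$$Z_n\ge Z(J)-4\log n\quad\text{for all intervals } J\subset\{1,\dots,n\}. \tag{5}$$
The empty interval is included. For $n\ge2$ there are at most $n^2$ intervals, so $P(G_n^c)\le n^{-2}$. Thus a.s. (5) holds for all large $n$. In particular, $\liminf Z_n/n\ge0$.

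Let $0\le p_n\le1$ and $q>1$. The sum of $1/n$ over the block $q^k\le n<q^{k+1}$ tends to $\log q$. Minimizing $p_n$ over each block gives (i) below. Maximizing, and keeping the blocks in one suitable residue class, gives (ii).

(i) If $\sum p_n/n<\infty$, there are $n_k\uparrow\infty$ with $n_{k+1}\le q^2n_k$ and $\sum p_{n_k}<\infty$.

(ii) If $\sum p_n/n=\infty$ and $R>1$, there are $n_k$ with $n_{k+1}\ge Rn_k$ and $\sum p_{n_k}=\infty$.

Suppose the first series converges at $c$. By (i), $Z_{n_k}\le cn_k$ eventually. By (5), $Z_n\le cq^2n+o(n)$ for $n_{k-1}\le n\le n_k$. Letting $q\downarrow1$ gives $\limsup Z_n/n\le c$. In the same way, convergence of the second series at $c$ gives $\liminf Z_n/n\ge c$.

Suppose the first series diverges at $c$. Take $n_k$ from (ii), and cut the indices into consecutive intervals $J_k$ of length $n_k$. Then $J_k$ ends at $s_k\le n_k/(1-1/R)$. The $Z(J_k)$ are independent, so $Z(J_k)>cn_k$ infinitely often. Apply (5) at time $s_k$ to get $\limsup Z_n/n\ge c(1-1/R)$, and let $R\to\infty$.

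Finally, suppose the second series diverges at $c$, and that $P\{\liminf Z_n/n>c'\}>0$ for some $c'>c$. Then for some $m_0$,
$$\delta=P\{Z_m>c'm\text{ for all }m\ge m_0\}>0.$$
Choose $R$ with $c'(1-1/R)>c$, take $n_k$ from (ii), and put
$$A_k=\{Z_{n_k}\le cn_k\}\cap G_{n_k},$$
$$B_k=\{Z(\{n_k+1,\dots,n_k+m\})>c'm\text{ for all }m\ge m_0\}.$$
Then $\sum P(A_k)=\infty$. Also $B_k$ is independent of $A_k$ and has probability $\delta$. If $l>k$ and $k$ is large, then on $A_l\cap B_k$,
$$cn_l\ge Z_{n_l}>c'(1-1/R)n_l-4\log n_l,$$
which is impossible. So the events $A_k\cap B_k$ are disjoint for large $k$. Yet their probabilities have infinite sum. This contradiction shows that $\liminf Z_n/n\le c$ a.s. □

By Lemmas 1 and 2,
$$\rho_-=\liminf W_n/n\qquad\text{and}\qquad\rho_+=\limsup W_n/n$$
are a.s. constants in $[0,\infty]$, depending on $\theta$ and $\nu$. They are the thresholds of the title. The "if" half of (d) in the next lemma is the argument of Schwartz and Barron.

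**LEMMA 3.** *Let $\mu$ be as in* (1), *and write $K=K(\theta,\phi)$. The following hold a.s.*

(a) *If $K<\rho_-$, then $\mu^{(n)}\to\delta_\phi$.*

(b) *If $K<\rho_+$, then $\delta_\phi$ is a limit point of $\mu^{(n)}$.*

(c) *Suppose $(\theta,\nu)$ is consistent. If $K>\rho_-$, then $\delta_\theta$ is a limit point of $\mu^{(n)}$. If $K>\rho_+$, it is the limit.*

*Furthermore:*

(d) *$\nu$ is stable at $\theta$ if and only if $\rho_+=0$. If $\rho_+>0$, a point mass suffices to destroy consistency.*

**PROOF.** The posterior is $(\nu^{(n)}+O_n\delta_\phi)/(1+O_n)$, where
$$\log O_n=\log\frac\varepsilon{1-\varepsilon}+W_n-\sum_{j=1}^n\log\frac{\theta(X_j)}{\phi(X_j)}.$$
The summands have integrable negative part, so their average tends to $K\in(0,\infty]$. This proves (a)–(c).

There are foils with $K$ arbitrarily small, since $K(\theta,(1-t)\theta+t\psi)\le-\log(1-t)$. So if $\rho_+>0$, part (b) gives an inconsistent prior of the form (1).

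Suppose $\rho_+=0$, and let $\mu=(1-\varepsilon)\nu+\varepsilon\eta$. Fix $i$ and $\delta>0$. Let $F=\{\lambda:|\lambda(i)-\theta(i)|>2\delta\}$. Let $E_n$ be the event that the relative frequency of $i$ among $X_1,\dots,X_n$ is within $\delta$ of $\theta(i)$. By Hoeffding's inequality, $E_n$ has probability at most $2e^{-2n\delta^2}$ under each $\lambda\in F$. Hence
$$E\Big[1_{E_n}\int_F\frac{L_n(\lambda)}{L_n(\theta)}\,\mu(d\lambda)\Big]\le2e^{-2n\delta^2}.$$
So a.s., for large $n$, the event $E_n$ occurs and the integral is at most $e^{-n\delta^2}$. On the other hand, $L_n(\mu)/L_n(\theta)\ge(1-\varepsilon)e^{-W_n}=e^{-o(n)}$. Thus $\mu^{(n)}(F)\to0$. □

**LEMMA 4.** *If $K(\theta,\bar\nu)=\infty$, then $\rho_+=\infty$.*

**PROOF.** The variables $W(\{n\})=\log[\theta(X_n)/\bar\nu(X_n)]$ are independent and identically distributed, with mean $+\infty$. So $\limsup W(\{n\})/n=\infty$ a.s. Use (5). □

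Some notation for the first $n$ observations is now needed. Let $f_i$ be the number equal to $i$, and let $N_i=f_i+f_{i+1}+\cdots$. Let $S_n$ be the set of values observed, and $M_n$ the largest. Put
$$U_n=\sum_{i=1}^\infty\log(1+N_i).$$
If the cuts are independent with common distribution $H$, then
$$L_n(\nu)=\prod_{i=1}^{M_n}\int u^{f_i}(1-u)^{N_{i+1}}\,H(du). \tag{6}$$

**LEMMA 5.** *If the cuts are uniform, then $W_n=U_n+o(n+U_n)$ a.s.*

**PROOF.** The $i$th factor in (6) is $f_i!\,N_{i+1}!/(N_i+1)!$. The product telescopes, giving
$$W_n=U_n+\log\pi_n,\qquad \pi_n=n!\prod_i\frac{\theta(i)^{f_i}}{f_i!}.$$
Here $\pi_n\le1$ is the probability of the frequency vector that was observed.

There are at most $\binom{m+n}k^2$ frequency vectors with $|S_n|=k$ and $M_n=m$. Therefore
$$P\Big\{\pi_n<n^{-3}M_n^{-2}\binom{M_n+n}{|S_n|}^{-2}\Big\}\le\sum_{k\le n}\sum_m\frac1{n^3m^2}\le\frac2{n^2}.$$
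Next, $|S_n|\le k+N_{k+1}$ for every $k$, so $|S_n|=o(n)$ a.s. Since $\log\binom sk\le k\log(es/k)$, it follows that $\log\pi_n=o(n+M_n)$ a.s. Finally, $M_n\log2\le U_n$. □

**LEMMA 6.** *For every $\theta$, $\liminf U_n/n=r(\theta)$ a.s.*

**PROOF.** The statistic $U$ increases when data are added, so Lemma 2 applies to it. Fix $c>0$, and abbreviate $m=m(n,c)$ and $t=t_n(c)$. Take $m=\infty$ if $m(n,c)$ is undefined.

Suppose the series in (2) diverges at $c$. The terms with $nt^2>1$ have finite sum and may be ignored. For the others, if $n\ge4$,
$$P\{M_n<m\}=(1-t)^n\ge e^{-nt-nt^2}\ge e^{-1}e^{-nt}.$$
Given $M_n<m$, each observation is at least $i$ with probability $(T_i-t)/(1-t)\le T_i$, for $i<m$. By Jensen's inequality,
$$E\{U_n\mid M_n<m\}\le\sum_{i<m}\log(1+nT_i)\le cn.$$
So for $c'>c$, Markov's inequality gives $P\{U_n\le c'n\}\ge(1-c/c')e^{-1}e^{-nt}$. By Lemma 2, $\liminf U_n/n\le c'$. Let $c'\downarrow c$.

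Now suppose the series converges at $c$. Fix $\delta\in(0,1)$, and put $n'=\lceil(1+\delta)n\rceil$ and $y=nt$. The key estimate is
$$P\{U_{n'}\le(1-\delta)cn\}\le Ce^{-y}, \tag{7}$$
where $C$ depends only on $\delta$. This is trivial for $y<1$, so assume $y\ge1$. Then $m$ is finite.

Write $N_i'$ for the counts at time $n'$. By the definition of $m$, on the event in (7) some $i\le m$ has $N_i'<(1+nT_i)^{1-\delta}$. Since $nT_i\ge y$, there is a $k\ge0$ such that $x=2^ky$ satisfies $x\le nT_i<2x$. Let $i_k$ be the largest index not exceeding $m$ with $nT_{i_k}\ge x$. Then
$$N'_{i_k}\le N_i'\le(1+2x)^{1-\delta}.$$
The index $i_k$ is not random, and $N'_{i_k}$ is binomial with mean at least $(1+\delta)x$. Choose $s>0$ with $(1+\delta)(1-e^{-s})=1+\delta/2$. Chernoff's bound gives
$$P\{N'_{i_k}\le(1+2x)^{1-\delta}\}\le\exp\{s(1+2x)^{1-\delta}-(1+\delta/2)x\}\le C_1e^{-x},$$
with $C_1$ depending only on $\delta$. Summing over $k$ proves (7).

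Apply (i) from the proof of Lemma 2 to the probabilities in (7). Along the resulting sequence, $U_{n_k'}>(1-\delta)cn_k$ eventually. Since $U_n$ is nondecreasing,
$$\liminf U_n/n\ge\frac{(1-\delta)c}{(1+\delta)q^2}.$$
Let $\delta\downarrow0$ and $q\downarrow1$. □

**3. Mixing with a point mass.** This section proves Propositions 1 and 2, and checks (3).

For Proposition 1(a) and (b), let the cuts have common distribution $H$ with support $[0,1]$. Suppose $\theta$ has finite mean. Let $u_i=\theta(i)/T_i$ be its cuts, with $0/0=0$, so that
$$L_n(\theta)=\prod_{i\le M_n}u_i^{f_i}(1-u_i)^{N_{i+1}}.$$
Fix $k$ and $\delta>0$, and compare this product with (6).

For $i\le k$, restrict the integral to the interval where $u\ge e^{-\delta}u_i$ and $1-u\ge e^{-\delta}(1-u_i)$. This interval has positive $H$-measure. So the $i$th factor of $L_n(\nu)$ is at least a positive constant times $e^{-\delta n}$ times the $i$th factor of $L_n(\theta)$.

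For $k<i\le M_n$ we have $N_i\ge1$. The $i$th factor of $L_n(\nu)$ is then at least $H[\frac14,\frac34]\,4^{-N_i}\ge e^{-CN_i}$, where $C$ depends only on $H$. The $i$th factor of $L_n(\theta)$ is at most $1$. Altogether,
$$W_n\le O(1)+k\delta n+C\sum_{j=1}^n(X_j-k)^+.$$
Thus $\rho_+\le k\delta+CE(X_1-k)^+$. Let $\delta\downarrow0$ and then $k\to\infty$ to get $\rho_+=0$. Lemma 3(d) gives (a).

Suppose $\theta$ has infinite mean. The prior mean $\bar\nu$ is geometric, so $\sum\bar\nu(i)e^{si}<\infty$ for some $s>0$. By the variational inequality for relative entropy, for every $m$,
$$sE\min(X_1,m)\le K(\theta,\bar\nu)+\log\sum_i\bar\nu(i)e^{si}.$$
Hence $K(\theta,\bar\nu)=\infty$, and $\rho_+=\infty$ by Lemma 4. Lemma 3(b) gives (b).

With uniform cuts, Lemmas 5 and 6 show that $\rho_-=r(\theta)$. Since $\nu$ itself is consistent, (c) follows from Lemma 3(a)–(c). If $r(\theta)>0$, any foil with $K(\theta,\phi)<r(\theta)$ serves for (d). If $r(\theta)=0$, Lemma 3(c) makes $\delta_\theta$ a limit point for every foil. This proves Proposition 1. □

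To check (3), let $\ell(n)=\log\log n/\log\log\log n$. Fix $x>0$ and take $m=\lfloor xn/\log\ell(n)\rfloor$. The hypothesis gives $nT_m/\log\log n\to a/x$.

If $c<x<a$, then
$$\sum_{i\le m}\log(1+nT_i)\ge m\log(nT_m)\ge(x+o(1))n.$$
So $t_n(c)\ge T_m$ eventually, and the series in (2) converges.

If $a<x<c$, there is a constant $C\ge1$ with $T_i\le C\ell(n)/i$ for all $i\le n$ and large $n$. Then
$$\sum_{i\le m}\log(1+nT_i)\le m\log[2eCn\ell(n)/m]=(x+o(1))n.$$
So $t_n(c)\le T_m$ eventually, and the series diverges. This proves (3).

Proposition 2(a) follows from Lemmas 4 and 3(b). For part (b), fix $\theta_0\in\Lambda$ and $0<t<1$. Choose distinct integers $i_k$ with $\bar\nu(i_k)\le\exp(-k4^k)$, and let
$$\theta=(1-t)\theta_0+t\sum_{k\ge1}2^{-k}\delta_{i_k}.$$
Such $\theta$ are dense. The chance that $i_k$ is missing from the first $4^k$ observations is at most $\exp(-t2^k)$, which is summable. Apply (5), with $J$ the index of one occurrence of $i_k$. Then a.s., for large $k$ and $4^k\le n<4^{k+1}$,
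$$W_n\ge k4^k+\log(t2^{-k})-4\log n.$$
Thus $\rho_-=\infty$, and Lemma 3(a) applies. □

**4. Countable mixtures.** Proposition 3 is proved next. If $\theta$ has finite support, the set of $\lambda$ with $\lambda(i)>e^{-\delta}\theta(i)$ on that support is open and nonempty. So $W_n\le\delta n+O(1)$ for every $\delta>0$, and Lemma 3(d) applies.

Now let $\theta$ have infinite support. As in FD, each component will imitate the foil for a while and then be eliminated by a large observation. One change is needed. Their $k$th component copies only the first $k$ cuts of $\phi$, and their Lemmas 4 and 6 show that such a component is already negligible at sample size $k$. Here the number of coordinates to be copied is chosen after the period during which the component must serve.

Choose positive integers $b(i)$ with $P\{M_{b(i)}\le i\}\le2^{-i}$. Then a.s., for all large $i$,
$$M_n\le i\quad\text{implies}\quad n<b(i). \tag{8}$$
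Let $\beta$ be any finite measure, charging every positive integer, such that
$$Y_n=\log[\theta(M_n)/\beta(M_n)]\quad\text{satisfies}\quad Y_n/n\to\infty\ \text{ a.s.} \tag{9}$$
Such measures exist. Take $\beta(i)=\theta(i)e^{-ib(i)}$ on the support of $\theta$, and $\beta(i)=2^{-i}$ elsewhere; then (8) gives $Y_n\ge nM_n$ eventually. The parameter of each $\mu_j$ will agree with $\beta$ outside a finite set.

Fix a strictly positive $\psi\in\Lambda$ with $\psi\ge\theta/2$, and put $\phi_j=(1-1/j)\phi+\psi/j$. Then $\phi_j\ge\theta/(2j)$, and $\phi_j\to\phi$ in variation. Choose times $s_1<s_2<\cdots$ such that $w_j\ge e^{-s_j}$ and
$$P\{Y_n\ge n(2+\log 2j)\text{ for all }n\ge s_j\}\ge1-2^{-j}. \tag{10}$$
Then choose $m_1<m_2<\cdots$ such that
$$P\{M_{s_{j+1}}>m_j\}\le2^{-j}. \tag{11}$$
Let $\mu_j=D(\alpha_j)$, where
$$\alpha_j(i)=A_j\phi_j(i)\ \text{ for }i\le m_j,\qquad\alpha_j(i)=\beta(i)\ \text{ for }i>m_j.$$
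The constant $A_j$ is taken so large that
$$\|\alpha_j\|\ge jb(m_j)\qquad\text{and}\qquad\Big(1+\frac{\|\beta\|+s_{j+1}}{A_j}\Big)^{s_{j+1}}\le2. \tag{12}$$
In particular $A_j\to\infty$, so $\bar\alpha_j\to\phi$.

The posterior $\eta^{(n)}$ is a mixture of the $\mu_j^{(n)}$, with weights proportional to $w_jL_n(\mu_j)$. Call $j$ *live* at time $n$ if $m_j\ge M_n$, and *dead* otherwise. Since $M_n\to\infty$, the least live index tends to infinity.

By (8) and (12), for large $n$ every live $j$ has $n/\|\alpha_j\|\le1/j$. Now $\mu_j^{(n)}=D(\alpha_j+\sum_{k\le n}\delta_{X_k})$. Under this law, $\lambda(i)$ has mean within $1/j$ of $\bar\alpha_j(i)$, and variance at most $1/j$. So the live posteriors tend to $\delta_\phi$, uniformly over the live indices. It remains to show that the dead components have vanishing posterior weight.

Let $j$ be determined by $s_j\le n<s_{j+1}$. By (11), a.s. this $j$ is live for large $n$. The Pólya urn formula and (12) then give
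$$L_n(\mu_j)\ge\frac{\prod_{k\le n}\alpha_j(X_k)}{(\|\alpha_j\|+n)^n}\ge\tfrac12L_n(\phi_j).$$
Consequently,
$$w_jL_n(\mu_j)\ge\tfrac12e^{-n}(2j)^{-n}L_n(\theta). \tag{13}$$

To bound the dead components, put, for $l\le n$,
$$Q_{n,l}=\frac{\sum_{v:\,m_v<X_l}w_vL_n(\mu_v)}{\beta(X_l)\prod_{k\le n,\,k\ne l}\theta(X_k)}.$$
Summing over the other observations gives
$$E\{Q_{n,l}\mid X_l=i\}\le\sum_{v:\,m_v<i}w_v\bar\alpha_v(i)/\beta(i)\le1,$$
because $\|\alpha_v\|\ge1$. By Markov's inequality and the Borel–Cantelli lemma, a.s. $\max_lQ_{n,l}\le n^3$ for large $n$. Take $l$ with $X_l=M_n$, and use (10):
$$\sum_{v\text{ dead}}w_vL_n(\mu_v)\le n^3e^{-Y_n}L_n(\theta)\le n^3e^{-2n}(2j)^{-n}L_n(\theta).$$
By (13), the posterior weight of the dead components is eventually at most $2n^3e^{-n}$. □

**5. Dirichlet priors.** In this section $\nu=D(\alpha)$. The thresholds involve the function
$$h(t)=t\,P\{-\log\theta(X_1)\ge t\}.$$
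Let $h_-$ and $h_+$ be its lower and upper limits as $t\to\infty$. Finite entropy implies $h_+=0$, but the converse is false.

**PROPOSITION 4.** *Let $\nu=D(\alpha)$, where $\alpha$ is finite and charges every positive integer, and let $\theta\in\Lambda$.*

(a) *If $K(\theta,\bar\alpha)<\infty$, then $\rho_-=h_-$ and $\rho_+=h_+$.*

(b) *If $K(\theta,\bar\alpha)=\infty$, then $\rho_-\ge h_-$ and $\rho_+=\infty$.*

*Thus $D(\alpha)$ is stable at $\theta$ if and only if $K(\theta,\bar\alpha)<\infty$ and $h(t)\to0$. Otherwise, some prior of the form* (1) *is inconsistent at $\theta$. Whatever $\alpha$ may be, $K(\theta,\phi)<h_-$ implies $\mu^{(n)}\to\delta_\phi$ a.s.*

The proof rests on two lemmas. The first shows that each distinct value in the sample costs the prior about $\log n$. Terms of this kind are familiar from redundancy bounds in data compression; see Hutter (2013) and Santhanam, Sarwate and Woo (2014). What is needed here is an almost sure expansion, valid for every $\theta$.

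**LEMMA 7.** *Almost surely,*
$$W_n=|S_n|\log n+\sum_{i\in S_n}\log\frac{\theta(i)}{\alpha(i)}+o(n).$$

**PROOF.** Write $a^{[k]}=a(a+1)\cdots(a+k-1)$. Then $L_n(\nu)=\prod_{i\in S_n}\alpha(i)^{[f_i]}/\|\alpha\|^{[n]}$. For $1\le k\le n$,
$$1\le\frac{a^{[k]}}{a\,(k-1)!}\le e^{a(1+\log n)}.$$
Since $\alpha$ has finite mass,
$$\log L_n(\nu)=\sum_{i\in S_n}[\log\alpha(i)+\log(f_i-1)!]-\log(n-1)!+O(\log n).$$
Let $p(x,k)=e^{-x}x^k/k!$, and define
$$F_n=-\sum_{i:\,\theta(i)>0}\log p\big(n\theta(i),(f_i-1)^+\big)\ge0.$$
Expanding the logarithms,
$$F_n=n-(n-|S_n|)\log n-\sum_{i\in S_n}[(f_i-1)\log\theta(i)-\log(f_i-1)!].$$
Stirling's formula now gives
$$W_n=|S_n|\log n+\sum_{i\in S_n}\log\frac{\theta(i)}{\alpha(i)}-F_n+O(\log n).$$

It must be shown that $F_n=o(n)$ a.s. If $\xi$ is Poisson with mean $x$, the Cauchy–Schwarz inequality gives
$$E\,p(x,(\xi-1)^+)^{-1/2}=e^{-x/2}+\sum_{k\ge0}\frac x{k+1}\,p(x,k)^{1/2}\le1+2x.$$
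The $f_i$ are distributed as independent Poisson variables with means $n\theta(i)$, conditioned to have sum $n$. The conditioning event has probability at least $1/(e\sqrt n)$. Hence
$$Ee^{F_n/2}\le e\sqrt n\,\prod_i(1+2n\theta(i))=e^{o(n)}.$$
The last step is dominated convergence, as $n^{-1}\log(1+2n\theta(i))\le2\theta(i)$. So $P\{F_n>\delta n\}$ is summable for every $\delta>0$. □

**LEMMA 8.** *Almost surely, $n^{-1}|S_n|\log n$ has lower limit $h_-$ and upper limit $h_+$.*

**PROOF.** Changing one observation changes $|S_n|$ by at most $1$. The bounded differences inequality (McDiarmid, 1989) therefore gives
$$P\{\,\big||S_n|-E|S_n|\big|>n^{2/3}\}\le2\exp(-2n^{1/3}).$$
So $|S_n|$ may be replaced by $E|S_n|=\sum_i[1-(1-\theta(i))^n]$. For $0\le u\le1$,
$$nu(1-nu)\le1-(1-u)^n\le\min(1,nu).$$
Fix $\delta\in(0,1)$. For a lower bound, keep only the terms with $\theta(i)\le n^{-1-\delta}$. For an upper bound, split the sum at $\theta(i)=n^{-1+\delta}$. This gives
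$$(1-n^{-\delta})\frac{h((1+\delta)\log n)}{1+\delta}\le\frac{E|S_n|\log n}n\le\frac{h((1-\delta)\log n)}{1-\delta}+\frac{\log n}{n^\delta}.$$
The function $h(t)/t$ is monotone, and $\log(n+1)/\log n\to1$. So along either of the sequences $(1\pm\delta)\log n$, the lower and upper limits of $h$ are $h_-$ and $h_+$. Let $\delta\downarrow0$. □

**PROOF OF PROPOSITION 4.** Suppose $g\ge0$ on the support of $\theta$, with $Eg(X_1)<\infty$. For each $k$,
$$\sum_{i\in S_n}g(i)\le O(1)+\sum_{j\le n}g(X_j)1\{X_j>k\}.$$
By the strong law, the left side is $o(n)$ a.s.

This applies to the negative part of $\log(\theta/\alpha)$, whose expectation is at most $\|\alpha\|$. If $K(\theta,\bar\alpha)<\infty$, it applies to the positive part as well. Lemmas 7 and 8 now give (a), and the first assertion of (b). The second assertion of (b) is Lemma 4. The rest follows from Lemma 3. □

Consider the examples of FD. If $\theta(i)=1/i(\log i)^2$ for large $i$, then $h(t)\to1$. So every foil with $K(\theta,\phi)<1$ attracts the posterior a.s., under every Dirichlet prior $\nu$. When $K(\theta,\bar\alpha)<\infty$ the constant $1$ is exact: every foil with $K(\theta,\phi)>1$ leaves the posterior consistent.

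Their open question concerns $\alpha(i)=1/i^2$ and
$$\theta(i)=1/i(\log i)(\log\log i)^2\quad\text{for large }i.$$
Here $h(t)\sim t/\log t\to\infty$. By Proposition 4, $\mu^{(n)}\to\delta_\phi$ a.s. for every foil with $K(\theta,\phi)<\infty$. The same is true for any other $\alpha$.

The corresponding countable mixture also converges almost surely. Take $\beta(i)=1/i^2$ in Section 4. Then $\theta(i)/\beta(i)\ge\sqrt i$ for large $i$, and $P\{\log M_n\le n^2\}\le\exp(-n/3\log n)$ for large $n$. So (9) holds, and the construction yields components whose parameters all equal $1/i^2$ for large $i$.

**REMARK 1.** The positive half of Proposition 4 covers cases that Schwartz's condition does not. Let $\theta=\bar\alpha$ be geometric, so that $D(\alpha)$ is stable at $\theta$. Under $D(\alpha)$, $\lambda(i)=\gamma_i/\sum_k\gamma_k$, where the $\gamma_i$ are independent gamma variables with shapes $\alpha(i)$. The chance that $\gamma_i\le e^{-1/\alpha(i)}$ tends to $1/e$, so this happens infinitely often. For such $i$, $\theta(i)\log[\theta(i)/\lambda(i)]\ge1/\|\alpha\|-o(1)$. Hence $K(\theta,\lambda)=\infty$ for $D(\alpha)$-almost all $\lambda$.

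**REMARK 2.** The stability criteria are exact, but the behavior under an individual foil is not fully settled when $K(\theta,\phi)$ equals $\rho_-$ or $\rho_+$. This includes the case where $K(\theta,\phi)$ and $\rho_+$ are both infinite. In Proposition 4(b), the exact value of $\rho_-$ is given by the series in Lemma 2; only a lower bound has been found in closed form.
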